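# Regret Minimization Is as Hard as Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

On a polytope in $\mathbb R^n$ with $N$ vertices, the Gibbs forecaster has regret $O(\sqrt{T\log N})$, but running it requires sampling. We determine what a polynomial-time learner can achieve when linear optimization over the polytope is easy. Regret $O((n\log N)^{1/4}\sqrt T)$ is always attainable. Against efficient adversaries, this rate can be improved by a power of $n$ if and only if the posterior of every efficiently samplable model can be sampled in polynomial time, and then the Gibbs bound itself is attainable. A worst-case version of the equivalence holds already for polytopes with $n^2$ vertices.

## 1 Introduction

An online learner has two general ways to compute a decision: it can *optimize* or it can *sample*. This paper asks whether the first can replace the second.

Kalai and Vempala [16] showed that a polynomial-time routine for linear optimization gives a polynomial-time learner with regret $\mathrm{poly}(n)\sqrt T$. In this sense online linear optimization is no harder than its offline counterpart. The factor depending on the dimension, however, can be far from the best possible.

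Sampling gives a finer guarantee. A learner that draws its decision from a Gibbs distribution has regret governed by the divergence between the comparator and the prior. Narayanan and Rakhlin [18] made this strategy efficient for continuous priors on a convex body by tracking the distribution with a random walk. They also noted that the uniform prior on the $N$ vertices of a polytope gives regret of order $\sqrt{T\log N}$, and that sampling takes the place of the projection step of other methods. Their walk does not cover this discrete prior. One might hope that some other algorithm achieves the same regret whenever optimization over the polytope is easy.

We prove that any such general method would itself yield a sampler, and we find the exact exponent at which this happens. Optimization alone achieves regret of order
$$(n\log N)^{1/4}\sqrt T .$$
Up to logarithms, this is the geometric mean of the bound $\sqrt{T\log N}$ for the vertex prior and the bound $\sqrt{nT}$ for the continuous prior. Improving it by any power of $n$ yields posterior samplers for all efficiently samplable models. Such samplers in turn recover the full bound $\sqrt{T\log N}$. In particular, if one-way functions exist, there are polytopes on which optimization, projection and logconcave sampling all take polynomial time, while every polynomial-time learner misses the minimax regret by a factor $n^{1/4-\varepsilon}$.

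**Prior work:** The closest results are oracle lower bounds. Hazan and Koren [11] showed that a learner with an optimization oracle for $N$ experts needs time about $\sqrt N$. Written as linear problems, their instances have dimension polynomial in $N$, so the bound does not restrict learners that run in time polynomial in the dimension. For binary classes of VC dimension $d$ on $n$ points, Haghtalab, Han, Shetty and Yang [9] obtained oracle-efficient regret $O((nd)^{1/4}\sqrt T)$. Our upper bound extends this rate to all polytopes. The lower bounds of [9] and [3] apply to running times below a small power of $n$. Ours applies to every polynomial running time, and to learners that see the full description of the polytope. Gatmiry, Schneider and Jegelka [5] compute near-optimal regularizers for symmetric decision and loss sets, in time exponential in the dimension.

Goldman, Rivest and Schapire [6] related the halving algorithm to counting. Blum [4] used one-way functions to separate PAC learning from mistake-bound learning on a domain of exponential size. We borrow his idea of examples that reveal the past but not the future. The new difficulty is to make *exact* linear optimization easy, for *every* objective, in a dimension only about the square of the number of unpredictable labels. Prediction by posterior sampling in the absence of one-way functions goes back to Impagliazzo and Levin [13]; see also [12], and [23] for learners with access to a simulator. The easy direction of our equivalence combines that idea with the Bayesian view of regret in [1].

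## 2 Main Results

Let $\mathcal K\subset\mathbb R^n$ be a full-dimensional polytope with at most $N$ vertices. Nature fixes vectors $\ell_1,\dots,\ell_T$ with $|\langle\ell_t,x\rangle|\le1$ on $\mathcal K$. On round $t$ the learner, who knows $\log N$, $T$ and the earlier losses, plays a random $X_t\in\mathcal K$. Its regret is
$$\mathrm{Reg}=\sum_{t=1}^T\langle\ell_t,X_t\rangle-\min_{x\in\mathcal K}\langle L_T,x\rangle,\qquad L_t=\ell_1+\dots+\ell_t .$$
Our benchmark is the following case of [18, Lemma 1], rescaled to losses in $[-1,1]$.

**Lemma 1.** *Let $X_t$ be a vertex $v$ drawn with probability proportional to $e^{-\eta\langle L_{t-1},v\rangle}$, where $\eta=\sqrt{2\log N/T}$. Then $\mathbb E\,\mathrm{Reg}\le\sqrt{2T\log N}$.*

A *tractable family* is a set of strings $I$, each describing a polytope $\mathcal K_I$ whose vertices have bit length polynomial in $|I|$. It comes with a deterministic polynomial-time algorithm that, given $I$ and a rational $\theta$, maximizes $\langle\theta,\cdot\rangle$ over $\mathcal K_I$. By perturbing $\theta$ we may assume that the maximizer returned is a vertex. On such a family, separation and projection take polynomial time [7], and so does approximate sampling from continuous Gibbs distributions [17].

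**Theorem 2.** *Every tractable family has a polynomial-time learner such that, on every loss sequence,*
$$\mathbb E\,\mathrm{Reg}\le 7(n\log N)^{1/4}\sqrt T+4 .$$

For the converse we hold Nature to the same computational standard as the learner. A *game* consists of a tractable family and a randomized polynomial-time Nature. On input $1^k$, Nature outputs a description $I$ and a loss sequence for $\mathcal K_I$. The parameters $n$, $T$ and $\log N$ are efficiently computable, polynomially bounded functions of $k$. Nature may produce an invalid output with negligible probability, meaning $k^{-\omega(1)}$, and the regret is then counted as zero. An *efficient learner* receives $1^k$ and $I$, runs in time polynomial in $k$, and may be designed for the particular game.

A *model* is a randomized polynomial-time algorithm that, on input $1^k$, outputs a hidden string $W$ and an observation $Y$. As usual in average-case complexity, each of the three guarantees below is required to hold for infinitely many $k$.

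**Theorem 3.** *The following statements are equivalent.*

*(a) For every model and every $c>0$, some randomized polynomial-time algorithm $S$ samples the posterior, in the sense that*
$$d_{TV}\big((W,Y),\,(S(1^k,Y),Y)\big)\le k^{-c}.$$

*(b) Every game has an efficient learner with $\mathbb E\,\mathrm{Reg}\le\sqrt{2T\log N}+1$.*

*(c) For some $\alpha\in(0,1)$ and $\varepsilon>0$, every game with $\log N\le n^\alpha$ has an efficient learner with*
$$\mathbb E\,\mathrm{Reg}=O\big(n^{(1+\alpha)/4-\varepsilon}\sqrt T\big).$$

*Proof.* Lemma 11 shows that (a) implies (b). Statement (b) implies (c) because $\alpha/2<(1+\alpha)/4$. If (a) fails, Theorem 9 provides a pseudorandom generator, and Theorem 10, applied with $\varepsilon/2$, contradicts (c). $\square$

With $\varepsilon=0$, statement (c) is true by Theorem 2, so the threshold is sharp for every $\alpha$. Taking $\alpha$ small shows that a bound $n^{1/4-\varepsilon}(\log N)^{C}\sqrt T$, with any constant $C$, already implies (a). A posterior sampler inverts functions, so (a) is false if one-way functions exist. Under that assumption, the exponent in Theorem 2 is optimal.

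The next result concerns arbitrary loss sequences and worst-case sampling. A *polynomial-size* learner is a polynomial-time learner with polynomial advice that depends only on the input lengths.

**Theorem 4.** *The following statements are equivalent, and each is equivalent to $\mathsf{NP}\subseteq\mathsf{P/poly}$.*

*(a′) Polynomial-size randomized circuits can sample a uniform satisfying assignment of any satisfiable Boolean circuit of length $k$, up to total variation $1/k$.*

*(b′) Every tractable family has a polynomial-size learner with $\mathbb E\,\mathrm{Reg}\le\sqrt{2T\log N}+1$ on every loss sequence.*

*(c′) For some $\varepsilon>0$, every tractable family with $N\le n^2$ has a polynomial-size learner with $\mathbb E\,\mathrm{Reg}=O(n^{1/8-\varepsilon}\sqrt T)$ on every loss sequence.*

By [15], these statements also give approximate counting for every $\#\mathsf P$ function with polynomial-size circuits. We do not know whether the exponent $1/8$ is sharp. Both equivalences concern the class of all tractable families, and neither asserts hardness for a particular classical polytope. Theorem 2 is proved in Section 4 and Theorem 4 in Appendix A.

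## 3 A polytope that is easy to optimize and hard to learn

**Sketch of the Analysis.** We run a pseudorandom generator backwards in time from one short seed, producing a chain of seeds and $m$ labels. The Gibbs forecaster learns the labels quickly because there are few seeds. To an efficient learner they look like coin flips, which costs regret $\sqrt{mT}$.

The work lies in optimizing over all chains without inverting the generator. Each step of a chain is represented by a *letter*, which carries code symbols of some earlier seeds. Letters are mapped to random vectors in dimension about $m^2$, so any objective gives substantial weight to only a limited number of them. Call these letters heavy. If a block of time contains many heavy letters of a chain, list decoding recovers the seed at the start of the block, and with it the earlier part of the chain.

After the last such starting point the chain has few heavy letters. We include in the polytope every truncated chain followed by a few extra letters, so these heavy letters can be kept. The light letters are dropped, and a bonus for truncating early pays for them. Hence the maximum is always attained by a chain that can be decoded from the objective.

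The bonus is modeled on the decreasing offsets in Nemirovski's lower bound for parallel optimization [19]. The nested blocks resemble the tree code of Evans, Klugerman and Schulman. Section 3.1 defines the polytope, Section 3.2 optimizes over it, and Section 3.3 bounds the regret from below.

### 3.1 Constructing the polytope

We need two tools, both proved in Section 4. The first is the code of Parvaresh and Vardy [20], analyzed as in [8]. Fix a prime $p$, integers $B,h,r\ge2$, and an irreducible $P\in\mathbb F_p[X]$ of degree $B$. For a polynomial $f$ of degree less than $B$, put
$$f_i=f^{h^i}\bmod P,\qquad C_z(f)=(f_0(z),\dots,f_{r-1}(z))\in\mathbb F_p^r\quad(z\in\mathbb F_p).$$
We identify a bit string with the polynomial having those coefficients.

**Lemma 5.** *Given $\mathcal Y\subset\mathbb F_p^r$ with $|\mathcal Y|<h^r$, one can compute, in deterministic time $\mathrm{poly}(p,B,h^r)$, a list containing every $f$ such that $C_z(f)\in\mathcal Y$ for at least $rhB$ values of $z$.*

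**Lemma 6.** *Let $\Lambda$ be a set of size polynomial in $k$, let $0<\kappa<1$, and suppose $n_0=k/\kappa^2$ is an integer. Draw independent uniform vectors $g_e\in\{\pm1\}^{n_0}$ for $e\in\Lambda$. Except with probability $e^{-\Omega(k)}$:*

*(i) $|\langle g_e,g_{e'}\rangle|\le\kappa n_0$ whenever $e\ne e'$;*

*(ii) for every $\theta\in[-1,1]^{n_0}$, fewer than $n_0$ elements $e$ satisfy $|\langle\theta,g_e\rangle|>\kappa n_0$.*

Fix an integer constant $D\ge1$ and a polynomial-time map $G:\{0,1\}^k\to\{0,1\}^k\times\{\pm1\}$. Throughout, $k$ is sufficiently large in terms of $D$. Set
$$m=k^D,\quad r=2D+8,\quad\delta=rk^2,\quad d=Dk\delta,\quad\kappa=\frac1{2md},\quad n_0=\frac k{\kappa^2}.$$
Then
$$k^{2D}\le n_0=4D^2r^2k^{2D+7}<k^r.\tag{1}$$
Choose a prime $p\in[m,2m]$ and use the code with $B=h=k$. The threshold in Lemma 5 is then $\delta$.

*Blocks and words.* The *times* are $0,\dots,m-1$, which we also regard as elements of $\mathbb F_p$. A *block* of level $j\in\{0,\dots,D-1\}$ is an interval of times $[a,a+k^j)$ with $k^j\mid a$. Let $a_j(t)$ be the start of the level-$j$ block containing $t$. Define
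$$\Lambda=\{(t,y_0,\dots,y_{D-1}):\ 0\le t<m,\ y_j\in\mathbb F_p^r\}.$$
This set has size $mp^{rD}=\mathrm{poly}(k)$. Fix vectors $(g_e)_{e\in\Lambda}$ satisfying both conclusions of Lemma 6. They are part of the description of the polytope.

A *word* is a vector $x\in\{-1,0,1\}^\Lambda$ with at most one nonzero entry for each time $t$. The elements of its support are its *letters*. Put
$$Ax=\frac1{n_0}\sum_e x(e)g_e .$$

*Stages.* A *stage* is a pair $(u,s)$ with $0\le u\le m$ and $s\in\{0,1\}^k$, where $s=0$ if $u=0$. It determines seeds $s_0,\dots,s_u$ and labels $b_0,\dots,b_{u-1}$ by
$$s_u=s,\qquad(s_t,b_t)=G(s_{t+1})\quad(t<u),$$
except that $s_0$ is always reset to $0$. For each time $t\le u$ it also determines
$$e_t=\big(t,\ C_t(s_{a_0(t)}),\dots,C_t(s_{a_{D-1}(t)})\big)\in\Lambda .$$
Note that $e_t$ can be computed from $(t,s_t)$, whereas $b_t$ comes from $s_{t+1}$.

Let $\mathcal W(u,s)$ be the set of words $x$ with the following properties.

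* **(W1)** $x(e_t)=b_t$ for every $t<u$.
* **(W2)** Every letter $(t,y_0,\dots,y_{D-1})$ of $x$ has $y_j=C_t(s_{a_j(t)})$ for each $j$ with $a_j(t)\le u$.
* **(W3)** Every block that starts strictly after $u$ contains fewer than $\delta$ letters of $x$.

With $B_1$ the unit $\ell_1$ ball of $\mathbb R^{n_0}$, the polytope is
$$\mathcal K=\operatorname{conv}\bigcup_{(u,s)}\ \bigcup_{x\in\mathcal W(u,s)}\Big(Ax+\big(1-\tfrac um\big)B_1\Big).\tag{2}$$

**Lemma 7.** *A word in $\mathcal W(u,s)$ has at most $d$ letters at times $t\ge u$. The polytope $\mathcal K$ is full-dimensional and has at most $\exp(k^4)$ vertices. For every word $x$ and every $e\in\Lambda$,*
$$|\langle g_e,Ax\rangle-x(e)|\le\tfrac12,\tag{3}$$
*and consequently $|\langle g_e,\cdot\rangle|\le3$ on $\mathcal K$.*

*Proof.* Suppose $u<m$, and consider the maximal blocks among those starting after $u$. They partition the times $t>u$. One of level $j<D-1$ lies in the level-$(j+1)$ block containing $u$, and there are only $k$ blocks of level $D-1$. So there are at most $Dk$ maximal blocks. By (W3), the number of letters at times $t\ge u$ is at most $1+Dk(\delta-1)\le d$.

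A vertex is therefore specified by a stage, at most $d$ signed letters, and a vertex of $B_1$. The number of choices is at most
$$(m+1)\,2^k\,(2|\Lambda|+1)^d\,2n_0=\exp(O(k^3\log k)).$$
The empty word belongs to $\mathcal W(0,0)$, so $B_1\subset\mathcal K$.

A word has at most $m$ letters, so Lemma 6(i) bounds the left side of (3) by $m\kappa\le1/2$. Finally, $|\langle g_e,\cdot\rangle|\le1$ on $B_1$. $\square$

### 3.2 Optimizing over the polytope

Let $\theta\ne0$, and scale it so that $\|\theta\|_\infty=1$. Put $\omega_e=\langle\theta,g_e\rangle/n_0$. Call $e$ *heavy* if $|\omega_e|>\kappa$, and *light* otherwise. By (2), maximizing $\langle\theta,\cdot\rangle$ over $\mathcal K$ amounts to maximizing
$$F(u,x)=\langle\omega,x\rangle+1-\frac um$$
over stages $(u,s)$ and words $x\in\mathcal W(u,s)$.

> **Algorithm 1** Linear Optimization over $\mathcal K$
>
> **Input:** $\theta$ with $\|\theta\|_\infty=1$.
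>
> **Output:** a maximizer of $\langle\theta,\cdot\rangle$ over $\mathcal K$.
>
> 1. Compute $\omega$. For each level $j$, let $\mathcal Y_j$ be the set of symbols $y_j$ that occur in heavy elements.
> 2. Apply Lemma 5 to each $\mathcal Y_j$. Let $\mathcal S$ be the set of $k$-bit strings in the resulting lists.
> 3. For the stage $(0,0)$, and for every $(u,s)$ with $1\le u\le m$ and $s\in\mathcal S$, maximize $F(u,\cdot)$ over $\mathcal W(u,s)$.
> 4. For the best pair $(u,x)$ found, return $Ax+(1-u/m)z$, where $z$ maximizes $\langle\theta,\cdot\rangle$ over $B_1$.

**Theorem 8.** *Algorithm 1 is correct and runs in polynomial time. Hence the polytopes (2) form a tractable family.*

*Proof.* By Lemma 6(ii) and (1), $|\mathcal Y_j|<n_0<k^r$, so Lemma 5 applies in Step 2.

In Step 3, the letters at times $t<u$ are fixed. For each $t\ge u$, take the element allowed by (W2) with the largest $|\omega_e|$, and give it the sign of $\omega_e$. Keep the letter at time $u$, and keep the best $\delta-1$ letters (or all, if there are fewer) in each maximal block starting after $u$. These blocks are disjoint, and their constraints imply the rest of (W3). This solves Step 3 exactly, in polynomial time.

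For correctness, take a maximizer $(u,s,x)$ of $F$ over all stages, with $u$ as small as possible. We must show that $u=0$ or $s\in\mathcal S$. Let $u'$ be the largest start of a block containing at least $\delta$ heavy letters of $x$, and let $u'=0$ if there is no such block. By (W3), $u'\le u$.

Suppose $u'<u$. Form $x'$ by deleting from $x$ all light letters at times $t\ge u'$. The stage $(u',s_{u'})$ generates the same seeds and labels as $(u,s)$ up to index $u'$, so $x'$ satisfies (W1) and (W2) for that stage. In a block starting after $u'$, the word $x'$ has only heavy letters, and there are fewer than $\delta$ of them by the choice of $u'$. Thus $x'\in\mathcal W(u',s_{u'})$.

By Lemma 7, the number of deleted letters is at most $(u-u')+d\le2d(u-u')$. Therefore
$$F(u',x')-F(u,x)\ \ge\ \frac{u-u'}m-2d(u-u')\kappa\ =\ 0,$$
contradicting the minimality of $u$.

So $u'=u$. If $u>0$, a block of some level $j$ starts at $u$ and contains $\delta$ heavy letters of $x$. These letters have distinct times $t$. By (W2), each has $y_j=C_t(s)$. Hence $C_t(s)\in\mathcal Y_j$ for at least $\delta$ values of $t$, and $s\in\mathcal S$. $\square$

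### 3.3 Forcing the regret

So far $G$ has been arbitrary. It is a *pseudorandom generator* if every randomized polynomial-time algorithm has negligible advantage in distinguishing $G(s)$, for uniform $s$, from a uniform element of $\{0,1\}^k\times\{\pm1\}$. We use two classical results.

**Theorem 9** (Impagliazzo–Luby [14]; Håstad–Impagliazzo–Levin–Luby [10])**.** *If statement (a) of Theorem 3 fails, then one-way functions exist. If one-way functions exist, then a pseudorandom generator exists.*

**Theorem 10.** *Suppose a pseudorandom generator exists. For every $\alpha\in(0,1)$ and $\varepsilon>0$, there is a game with $n\ge k$ and $\log N\le n^\alpha$ in which every efficient learner has*
$$\mathbb E\,\mathrm{Reg}\ge n^{(1+\alpha)/4-\varepsilon}\sqrt T$$
*for all sufficiently large $k$. The horizon may be any efficiently computable, polynomially bounded function with $T\ge n$.*

*Proof.* Let $G$ be the generator and let $J=k^i$, where the integer constant $i\ge0$ is chosen below. Nature draws the vectors $g_e$ and announces the product polytope $\mathcal K^J$. By Lemma 6, the description is valid except with negligible probability. Optimization is done factor by factor. We have $n=Jn_0$, and we may take $\log N=Jk^4$.

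*The losses.* For each factor, Nature draws an independent uniform seed $s_m$ and computes the elements $e_t$ and labels $b_t$ of the stage $(m,s_m)$. It treats the factors in order. For each factor it plays phases $t=0,\dots,m-1$, each lasting
$$\tau=\lfloor T/(Jm)\rfloor\ge T/(2Jm)$$
rounds. Any remaining rounds have zero loss.

In phase $t$, Nature draws independent uniform signs $\xi_1,\dots,\xi_\tau$. It sets $Z=\sum_l\xi_l$ and $\sigma_l=b_t\operatorname{sgn}(Z)\,\xi_l$, with $\operatorname{sgn}0=1$. The $l$-th loss of the phase is $-\sigma_lg_{e_t}/3$ on the current factor and zero on the others. These losses are valid by Lemma 7.

*The comparator.* In each factor let $x^*$ be the word with $x^*(e_t)=b_t$ for all $t$. It belongs to $\mathcal W(m,s_m)$, so $Ax^*\in\mathcal K$. Since $\sum_l\sigma_l=b_t|Z|$, inequality (3) shows that the loss of $Ax^*$ in a phase is at most $-|Z|/6$. Khintchine's inequality gives $\mathbb E|Z|\ge\sqrt{\tau/2}$. So the comparator's expected total loss is at most
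$$-\frac{Jm}6\sqrt{\tau/2}\ \le\ -\frac1{12}\sqrt{JmT}.\tag{4}$$

*The learner.* For a uniform time $t$, the triple $(t,s_t,b_t)$, taken before $s_0$ is reset, is computationally indistinguishable from uniform. This is the usual hybrid argument. Given a challenge, choose a second uniform time $t'$. If $t'<t$, output a fair coin. Otherwise put the challenge in place of $(s_{t'},b_{t'})$, run the chain down to $t$, and apply the distinguisher. The hybrids telescope, so this test has $1/m$ times the distinguisher's advantage against $G$.

Now consider the following distinguisher. Given $(t,s,b)$, choose a factor uniformly and set $(s_t,b_t)=(s,b)$ in it. Simulate the game through phase $t$ of that factor, using fresh seeds for the earlier factors. This is possible because $s_t$ determines $e_0,\dots,e_t$ and $b_0,\dots,b_{t-1}$. Let $\bar\ell$ be the learner's average loss in the last phase, with each loss clipped to $[-1,1]$ in case the description is invalid. Accept with probability $(1+\bar\ell)/2$.

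If $(s,b)$ is uniform, then $b\operatorname{sgn}(Z)$ is a uniform sign independent of $\xi$, of $e_t$, and of the earlier history. The signs $\sigma_l$ are then independent fair coins, and $\mathbb E\bar\ell=0$. Hence $\mathbb E\bar\ell$ is negligible in the real game. The learner's expected total loss is $Jm\tau\,\mathbb E\bar\ell$, up to a negligible term, so it is negligible too. With (4), for large $k$,
$$\mathbb E\,\mathrm{Reg}\ge\tfrac1{12}\sqrt{JmT}-1 .$$

*The parameters.* Take $i=\lfloor(2\alpha D-4)/(1-\alpha)\rfloor$, which is nonnegative for large $D$. Then $i+4\le\alpha(i+2D)$, so (1) gives $\log N=k^{i+4}\le n^\alpha$. Also by (1),
$$\sqrt{Jm}=k^{(i+D)/2}\ \ge\ n^{\frac{i+D}{2(i+2D+8)}} .$$
As $D\to\infty$, we have $i/D\to2\alpha/(1-\alpha)$, and the exponent tends to $(1+\alpha)/4$. Choose $D$ so that it exceeds $(1+\alpha)/4-\varepsilon$. $\square$

## 4 Proofs

*Proof of Lemma 5.* There are $h^r$ monomials in $r$ variables with all individual degrees below $h$. Since $|\mathcal Y|<h^r$, linear algebra gives a nonzero combination $Q$ of them that vanishes on $\mathcal Y$.

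Suppose $C_z(f)\in\mathcal Y$ for $rhB$ values of $z$. The polynomial $Q(f_0(X),\dots,f_{r-1}(X))$ has degree less than $rhB$ and vanishes at those values, so it is zero. Reducing modulo $P$ shows that $f$, viewed in the field $\mathbb F_p[X]/(P)$, is a root of
$$Q^*(Z)=Q(Z,Z^h,\dots,Z^{h^{r-1}}).$$
Distinct monomials of $Q$ give distinct powers of $Z$. Thus $Q^*$ is nonzero and has degree less than $h^r$. We output its roots. Both the roots and the polynomial $P$ can be found deterministically within the stated time [2, 21]. $\square$

*Proof of Lemma 6.* By Hoeffding's inequality, (i) fails with probability at most $|\Lambda|^2e^{-k/2}$.

If (ii) fails, some signed sum $V$ of $n_0$ vectors $g_e$ with distinct indices has $\|V\|_1\ge\langle\theta,V\rangle>\kappa n_0^2$. For fixed indices and signs, the coordinates of $V$ are independent, and
$$\mathbb Ee^{\kappa|V_l|}\le2e^{\kappa^2n_0/2}=2e^{k/2}.$$
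Markov's inequality bounds the probability that $\|V\|_1>\kappa n_0^2$ by $(2e^{-k/2})^{n_0}$. There are at most $(2|\Lambda|)^{n_0}$ choices of indices and signs. So (ii) fails with probability at most $(4|\Lambda|e^{-k/2})^{n_0}$. $\square$

**Lemma 11.** *Statement (a) of Theorem 3 implies statement (b).*

*Proof.* Given a game, define a model as follows. Run Nature, choose $t$ uniformly from $\{1,\dots,T\}$, and output
$$W=\ell_t,\qquad Y=(I,t,\ell_1,\dots,\ell_{t-1}).$$
Let $S$ be a posterior sampler with error $k^{-c}$. We condition on Nature's output being valid. This raises the error to at most $\Delta=k^{-c}+k^{-\omega(1)}$.

On round $t$ the learner runs $S$ independently $M=\lceil8T^2\log N\rceil$ times, replacing malformed outputs by zero. It plays a vertex minimizing the average $\hat\mu_t$ of these samples.

Let $\mu_t=\mathbb E[\ell_t\mid I,\ell_1,\dots,\ell_{t-1}]$. With exact posterior samples, conditionally on $Y$,
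$$\mathbb E\langle\mu_t,X_t\rangle-\min_v\langle\mu_t,v\rangle\ \le\ \mathbb E\max_v\langle\mu_t-\hat\mu_t,v\rangle\ \le\ \sqrt{\frac{2\log N}M}\ \le\ \frac1{2T},$$
where $v$ ranges over the vertices. Using $S$ instead changes the expected total loss by at most $2MT\Delta$. This is at most $1/2$ when $c$ and $k$ are large.

The learner's expected total loss is therefore at most $1+\sum_t\mathbb E\min_v\langle\mu_t,v\rangle$. Every learner, efficient or not, has expected total loss at least this last sum. Comparing with the learner of Lemma 1 proves (b). $\square$

*Proof of Theorem 2.* We follow the perturbed leader [16], after choosing the covariance of the perturbation by an optimal-design iteration [24]. For a direction $\theta$, let $w(\theta)$ be the computed maximizing vertex minus the computed minimizing vertex. Then $\langle\theta,w(\theta)\rangle$ is the width of $\mathcal K$ in direction $\theta$.

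*Choosing the covariance.* Find $n$ linearly independent vectors $w(\theta)$ by repeatedly taking $\theta$ orthogonal to those already found. Let $\Sigma$ be the average of the corresponding matrices $ww^\top$.

Draw $\theta\sim\mathcal N(0,\Sigma^{-1})$, and call the draw *bad* if $w=w(\theta)$ satisfies $w^\top\Sigma^{-1}w>6n$. After a bad draw, update
$$\Sigma\leftarrow\Big(1-\frac1{2n}\Big)\Sigma+\frac1{2n}ww^\top .$$
This multiplies $\det\Sigma$ by at least $(1-\frac1{2n})^n(1+3)\ge2$. The vertices have polynomial bit length, so the number of updates is less than some polynomial $R$. Stop after $\lceil T\log(RT)\rceil$ consecutive draws that are not bad. Except with probability $1/T$, the final $\Sigma$ has $\Pr(\text{bad})\le1/T$.

The exceptional event adds at most $2$ to the expected regret, so fix such a $\Sigma$. It is a convex combination of matrices $ww^\top$ with $w\in\mathcal K-\mathcal K$. Hence $\ell_t^\top\Sigma\,\ell_t\le4$ for all $t$.

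*Playing.* Draw a fresh $\theta\sim\mathcal N(0,\Sigma^{-1})$, and let $X_t$ minimize $\langle L_{t-1}+\lambda\theta,\cdot\rangle$ over $\mathcal K$. By Pinsker's inequality, the laws of $L_{t-1}+\lambda\theta$ and $L_t+\lambda\theta$ are within total variation $1/\lambda$. Thus
$$\mathbb E\langle\ell_t,X_t-X_{t+1}\rangle\le2/\lambda .$$
The be-the-leader inequality of [16] gives
$$\sum_{t=1}^T\langle\ell_t,X_{t+1}\rangle-\min_{x\in\mathcal K}\langle L_T,x\rangle\le\lambda\langle\theta,w(\theta)\rangle .$$
The left side never exceeds $2T$, so bad draws contribute at most $2$ to its expectation. For any other draw, $\langle\theta,w(\theta)\rangle$ is at most the maximum of $\langle\theta,w\rangle$ over vertex differences with $w^\top\Sigma^{-1}w\le6n$. This is a nonnegative maximum of at most $N^2$ centered Gaussians of variance at most $6n$. Its expectation is at most $\sqrt{24n\log N}$. Altogether,
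$$\mathbb E\,\mathrm{Reg}\le\frac{2T}\lambda+\lambda\sqrt{24n\log N}+4,$$
and optimizing $\lambda$ gives the theorem.

In finite precision, we round each Gaussian objective to polynomially many bits before optimizing. Rounding does not increase total variation, and the remaining errors can be made exponentially small. $\square$

## References

[1] J. Abernethy, A. Agarwal, P. L. Bartlett, and A. Rakhlin. A stochastic view of optimal regret through minimax duality. In *COLT*, 2009.

[2] E. R. Berlekamp. Factoring polynomials over large finite fields. *Mathematics of Computation*, 24, 1970.

[3] A. Block, Y. Dagan, N. Golowich, and A. Rakhlin. Smoothed online learning is as easy as statistical learning. In *COLT*, 2022.

[4] A. Blum. Separating distribution-free and mistake-bound learning models over the Boolean domain. *SIAM Journal on Computing*, 23(5), 1994.

[5] K. Gatmiry, J. Schneider, and S. Jegelka. Computing optimal regularizers for online linear optimization. arXiv preprint, 2024.

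[6] S. A. Goldman, R. L. Rivest, and R. E. Schapire. Learning binary relations and total orders. *SIAM Journal on Computing*, 22(5), 1993.

[7] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[8] V. Guruswami, C. Umans, and S. Vadhan. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 56(4), 2009.

[9] N. Haghtalab, Y. Han, A. Shetty, and K. Yang. Oracle-efficient online learning for smoothed adversaries. In *NeurIPS*, 2022.

[10] J. Håstad, R. Impagliazzo, L. A. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM Journal on Computing*, 28(4), 1999.

[11] E. Hazan and T. Koren. The computational power of optimization in online learning. In *STOC*, 2016.

[12] S. Hirahara and M. Nanashima. Learning in Pessiland via inductive inference. In *FOCS*, 2023.

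[13] R. Impagliazzo and L. A. Levin. No better ways to generate hard NP instances than picking uniformly at random. In *FOCS*, 1990.

[14] R. Impagliazzo and M. Luby. One-way functions are essential for complexity based cryptography. In *FOCS*, 1989.

[15] M. Jerrum, L. Valiant, and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoretical Computer Science*, 43, 1986.

[16] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71(3), 2005.

[17] L. Lovász and S. Vempala. The geometry of logconcave functions and sampling algorithms. *Random Structures and Algorithms*, 30(3), 2007.

[18] H. Narayanan and A. Rakhlin. Random walk approach to regret minimization. In *NIPS*, 2010.

[19] A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 10(4), 1994.

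[20] F. Parvaresh and A. Vardy. Correcting errors beyond the Guruswami–Sudan radius in polynomial time. In *FOCS*, 2005.

[21] V. Shoup. New algorithms for finding irreducible polynomials over finite fields. *Mathematics of Computation*, 54, 1990.

[22] L. Valiant and V. Vazirani.  NP is as easy as detecting unique solutions. *Theoretical Computer Science*, 47, 1986.

[23] S. Voitovych, A. Shetty, N. Golowich, and A. Rakhlin. Learning with simulators: No regret in a computationally bounded world. arXiv:2606.13576, 2026.

[24] H. P. Wynn. The sequential generation of D-optimum experimental designs. *Annals of Mathematical Statistics*, 41(5), 1970.

## A The worst-case equivalence

*Proof of Theorem 4.* Satisfying assignments can be sampled almost uniformly in randomized polynomial time with an $\mathsf{NP}$ oracle [15]. Conversely, a sampler finds satisfying assignments. So (a′) is equivalent to $\mathsf{NP}\subseteq\mathsf{P/poly}$.

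Assume (a′). Vertices of a tractable polytope can be recognized in polynomial time [7]. Scale and round the weights of Lemma 1 to integers of polynomial bit length. Then sample a uniform pair $(v,l)$, where $v$ is a vertex and $l$ is a positive integer at most the weight of $v$. After padding, the total variation error is at most $1/(2T)$ per round. This gives (b′), which implies (c′).

It remains to show that (c′) implies $\mathsf{NP}\subseteq\mathsf{P/poly}$.

*A binary code.* Choose $D$ with $\varepsilon(4D+4)>1/2$, and set
$$m=k^D,\quad B=mk+1,\quad h=k,\quad r=4D+4,\quad q=4mrhB,\quad\kappa=\frac1{4m},\quad n_0=\frac k{\kappa^2},\quad n=qn_0 .$$
For large $k$ we have $n\le128rk^{4D+3}<k^r$. Take a prime $p\in[q,2q]$, and fix vectors $g_e$, $e\in\mathbb F_p^r$, as in Lemma 6. Encode a polynomial $f$ of degree less than $B$ as
$$\Gamma(f)=\big(g_{C_z(f)}\big)_{0\le z<q}\in\{\pm1\}^n .$$
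Distinct polynomials share fewer than $B$ symbols, so
$$|\langle\Gamma(f),\Gamma(f')\rangle|/n\le B/q+\kappa\le1/(2m).\tag{5}$$

Suppose $\|\theta\|_\infty=1$ and $|\langle\theta,\Gamma(f)\rangle|>n/m$. Then for more than $q(1/m-\kappa)\ge rhB$ positions $z$, the symbol $C_z(f)$ is heavy for the corresponding segment of $\theta$. Fewer than $qn_0<h^r$ symbols are heavy for some segment. By Lemma 5, all such $f$ can be listed from $\theta$ in polynomial time.

*The polytope.* Let $\mathcal U_k$ be the set of Boolean circuits of description length $k$ with exactly one satisfying assignment. Let $\beta(\phi)\in\{\pm1\}$ represent the first bit of that assignment. A description consists of the vectors $g_e$ and circuits $\phi_1,\dots,\phi_m\in\mathcal U_k$.

Let $w_t$ be the assignment of $\phi_t$, padded with zeros to $k$ bits. Define
$$\gamma_t=\Gamma(w_1\cdots w_t1),\qquad\gamma_0=0,\qquad b_t=\beta(\phi_{t+1}),$$
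$$\mathcal K=\operatorname{conv}\bigcup_{u=0}^m\Big(\frac1n\sum_{1\le t<u}b_t\gamma_t\ \pm\ \frac{\gamma_u}n+\big(1-\tfrac um\big)B_1\Big),$$
where both signs are included and $B_1\subset\mathbb R^n$. This polytope has at most $4n(m+1)\le n^2$ vertices. By (5), $|\langle\gamma_t,\cdot\rangle|\le3$ on it.

Let $\|\theta\|_\infty=1$. The maximum of $\langle\theta,\cdot\rangle$ on the $u$-th set exceeds that on the $(u-1)$-st by at most $|\langle\theta,\gamma_u\rangle|/n-1/m$. So the smallest optimal $u$ is either $0$ or satisfies $|\langle\theta,\gamma_u\rangle|>n/m$. In the latter case, $w_1\cdots w_u1$ appears in the decoded list. We check each listed string against the circuits, construct the set belonging to each valid string, and return the best point from these sets and $B_1$. Thus the family is tractable.

*Predicting a bit.* Take $T=m-1$ and $\ell_t=-b_t\gamma_t/3$. By (5), either point of the set with $u=m$ has loss at most $-1/6$ on every round. By the choice of $D$, the learner in (c′) has expected regret $O(n^{1/8-\varepsilon}\sqrt m)=o(m)$. Hence, for a uniform round $t$,
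$$\mathbb E\big[b_t\langle\gamma_t,X_t\rangle/3\big]\ge1/6-o(1).$$
Guessing $+1$ with probability $(1+\langle\gamma_t,X_t\rangle/3)/2$ therefore predicts $b_t=\beta(\phi_{t+1})$ with probability at least $0.55$, for large $k$. Making this guess requires only the description and $w_1,\dots,w_t$.

Now draw the circuits independently from any distribution on $\mathcal U_k$. By averaging, we can fix $t$, the coins, and all circuits other than $\phi_{t+1}$ together with their assignments. This gives a circuit of fixed polynomial size that predicts $\beta$ with probability at least $0.55$ under that distribution.

By the minimax theorem, one distribution over such circuits is correct with probability at least $0.55$ on every $\phi\in\mathcal U_k$. Since $|\mathcal U_k|\le2^k$, Hoeffding's inequality gives a majority of $O(k)$ such circuits that is correct on all of $\mathcal U_k$. Permuting the inputs of $\phi$ recovers every bit of its assignment. Finally, Valiant and Vazirani [22] reduce satisfiability, in randomized polynomial time, to finding the assignment of a uniquely satisfiable instance. Therefore $\mathsf{NP}\subseteq\mathsf{P/poly}$. $\square$
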